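# CONVERGENCE AND LIMIT SETS OF THE HALF-LINEAR ALGORITHM FOR NONCONVEX IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The half-linear algorithm minimizes a nonsmooth nonconvex restoration energy through a sequence of weighted total variation problems. By the convergence theorem of Coll, Duran and Sbert, its iterates either converge or accumulate on a continuum. Keeping their assumptions on the potential and on the linear operator, we study when each alternative occurs. The algorithm converges for all data and all potentials of a strongly log-convex Denjoy–Carleman class if and only if the class is quasianalytic. In each non-quasianalytic class, every continuum in a Euclidean space is, up to a similarity, the limit set for a suitable potential and datum. This happens in denoising, for an open set of initial images containing the datum, and the limit set consists of local minimizers. We also prove two convergence results that need no Kurdyka–Łojasiewicz assumption. The first applies when one accumulation point is strictly complementary and has corank at most one, and this bound is optimal. The second covers the denoising of one-dimensional signals with potentials that are $C^2$ on $[0,+\infty)$ with negative second derivative.

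*2020 Mathematics Subject Classification.* 68U10, 90C26, 65K10, 26E10.

## 1. Introduction

Variational methods restore an image from a noisy or blurred observation $f$ by minimizing an energy of the form
$$J(u)=\int_\Omega\phi(|\nabla u|)+\frac\lambda2\|Au-f\|_2^2,$$
where $A$ describes the acquisition. The potential $\phi(t)=t$ gives the total variation model [19]. Concave potentials penalize strong edges less, at the price of a nonconvex problem.

For such potentials, Coll, Duran and Sbert [9] introduced the half-linear regularization. It leads to an algorithm of iteratively reweighted type, which alternates between computing the weights $\phi'(|\nabla u|)$ and solving a weighted total variation problem. Their Theorem 4.1 states that the iterates either converge to a stationary point or accumulate on a continuum of stationary points. Convergence follows if all stationary points are isolated. They do not decide whether the second alternative can occur.

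The usual way of excluding it is the Kurdyka–Łojasiewicz (KL) inequality [2, 3]. Ochs, Dosovitskiy, Brox and Pock [16] proved convergence of reweighted algorithms for coercive KL energies with strongly convex subproblems. Related results cover extrapolated variants [21] and difference-of-convex algorithms with subanalytic data [13]. For isotropic total variation with a general operator, where strong convexity is lost, the recent analysis of Merino, Riera and Villacís [14] gives stationarity of the accumulation points.

In the opposite direction, smooth functions are known for which the gradient flow [1], gradient descent [6] or other classical methods [8] fail to converge. Those constructions design an objective of several variables freely. In denoising, the only function at our disposal is one concave function of one variable, shared by all pixels. The coupling is fixed by the discrete gradient, and there is no step size to tune. We know of no earlier example of divergence in this setting.

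Our contributions, all under the assumptions of [9, Theorem 4.1], are the following.

- The main one is that the second alternative occurs, with no restriction on the continuum. Every continuum in a Euclidean space is similar to the limit set of the denoising algorithm started at a suitable datum. The potential, which depends on the continuum, can be taken in any strongly log-convex Denjoy–Carleman class that is not quasianalytic.
- For potentials in a quasianalytic class, the unmodified algorithm converges for all data. No isolatedness, coercivity or strong convexity is needed. Hence quasianalyticity is the exact threshold for convergence among these classes.
- For an arbitrary potential, one strictly complementary accumulation point of corank at most one forces convergence. Corank two does not.
- In denoising with a $C^2$ potential such that $\phi''<0$ on $[0,+\infty)$, divergence is possible for images but not for one-dimensional signals.

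Section 2 describes the model and the algorithm. Section 3 states the convergence results and Section 4 the results on limit sets. Conclusions are drawn in Section 5, and the two longer proofs are given in the appendices.

## 2. The minimization problem and the dual algorithm

Let $X=\mathbb R^{N\times N}$, with its Euclidean norm. For a pixel $k=(i,j)$ and a scale $\alpha>0$, put
$$D_ku=\alpha^{-1}(u_{i+1,j}-u_{i,j},\;u_{i,j+1}-u_{i,j}),$$
where a difference that leaves the grid is replaced by zero. Write $t(u)=(|D_ku|)_k$. Given $\lambda>0$, a linear operator $A$ and a datum $f$, the discrete energy is
$$J(u)=\sum_k\phi(|D_ku|)+\frac\lambda2\|Au-f\|^2 .$$

### 2.1. Assumptions

Throughout, we assume the conditions of [9]:

- **(A0)** $A$ does not annihilate the nonzero constant images.
- **(A1)** $\phi:[0,+\infty)\to[0,+\infty)$ is continuous and strictly increasing, with $\phi(0)=0$.
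- **(A2)** $\phi$ is $C^2$ on $(0,+\infty)$.
- **(A3)** $\phi'$ is strictly decreasing.
- **(A4)** $\phi'(t)\to0$ as $t\to+\infty$.
- **(A5)** $\phi'(0):=\lim_{t\downarrow0}\phi'(t)=M\in(0,+\infty)$.

To measure smoothness, we call $W=(W_m)_{m\ge0}$ a *weight sequence* if $W_0=1$ and $W_m/m!$ is nondecreasing and log-convex. The Denjoy–Carleman class $C^W$ consists of the smooth functions $g$ on open intervals that satisfy $|g^{(m)}|\le C^{m+1}W_m$ for all $m$ on each compact set, with $C$ depending on the set. It contains the analytic functions and is stable under sums, products, primitives and affine changes of variable. By the Denjoy–Carleman theorem [12, §1.3], it is *quasianalytic* if and only if $\sum_mW_{m-1}/W_m=+\infty$. A potential is *of class $C^W$* if it extends to a $C^W$ function on an open interval containing $[0,+\infty)$.

### 2.2. The algorithm

The dual theorem of [9] writes $\phi(t)=\min_\omega(\omega t+\psi(\omega))$, with the minimum at $\omega=\phi'(t)$. For positive weights $\omega=(\omega_k)$, let
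$$J_\omega(u)=\sum_k\omega_k|D_ku|+\frac\lambda2\|Au-f\|^2 .$$
This functional is convex, and it is coercive by (A0). Alternating minimization gives the half-linear algorithm
$$\omega^{n+1}=\phi'(t(u^n)),\qquad u^{n+1}\in\operatorname*{arg\,min}_{u\in X}J_{\omega^{n+1}}(u).\tag{1}$$
The standard initialization is $u^0=f$. We allow any $u^0$ and any choice of minimizers.

An image $u$ is *stationary* if it minimizes $J_\omega$ for $\omega=\phi'(t(u))$. Since $J$ and $J_\omega$ have the same directional derivatives at $u$, this means that those of $J$ are nonnegative.

We write $t^n=t(u^n)$ and $\delta_n=\|\omega^{n+1}-\omega^n\|$. The *limit set* $\Lambda$ is the set of accumulation points of $\{u^n\}$. A *continuum* is a nonempty compact connected set. Most of the next lemma is stated in [9], where boundedness is taken for granted. We prove it because $J$ need not be coercive.

**Lemma 2.1.** *For every sequence generated by (1):*

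1. *$\{u^n\}$ is bounded.*
2. *$J(u^n)$ decreases to a limit $J_\infty$, and $\delta_n\to0$. The points of $\Lambda$ are stationary and have energy $J_\infty$.*
3. *Stationary points with the same weights coincide. Consequently $\|u^{n+1}-u^n\|\to0$, $\Lambda$ is a continuum, and $\{u^n\}$ converges whenever $\{\omega^n\}$ does.*

*Proof.* Let $n\ge1$ and $Z=\{k:D_ku^n=0\}$. On the subspace $\{v:D_kv=0,\ k\in Z\}$, the image $u^n$ is a critical point of
$$\sum_{k\notin Z}\frac{\omega_k^n}{t_k^n}|D_kv|^2+\lambda\|Av-f\|^2 .$$
This weighted least squares problem has full column rank by (A0). By Cramer's rule and the Cauchy–Binet formula, its solution is a convex combination of the solutions of its nonsingular square subsystems [5]. These do not depend on the weights, and there are finitely many sets $Z$. This proves the first assertion.

The inequality $J_{\omega^n}(u^n)\le J_{\omega^n}(u^{n-1})$ can be written as
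$$J(u^{n-1})-J(u^n)\ge\sum_k\int_{t_k^{n-1}}^{t_k^n}\big(\phi'(t_k^{n-1})-\phi'(\tau)\big)\,d\tau.\tag{2}$$
Each integral is a continuous function of its endpoints, and is positive when they differ. Hence $t^n-t^{n-1}\to0$ and $\delta_n\to0$. Passing to the limit in the minimality of $u^n$ for $J_{\omega^n}$ gives the second assertion.

Let $v,v'$ be stationary with the same weights $\omega$. Then $t(v)=t(v')$ by (A3), and $J_\omega$ is constant on the segment $[v,v']$. Each of its convex terms is therefore affine there. This forces $Av=Av'$ and $D_kv=D_kv'$ for all $k$, so $v=v'$ by (A0). The remaining claims follow by compactness. ∎

## 3. Convergence analysis

Let $\bar u$ be stationary, with weights $\bar\omega$. Put
$$Z=\{k:D_k\bar u=0\},\qquad V=\{v\in X:D_kv=0\text{ for all }k\in Z\}.$$
Let $S_\omega$ be $J_\omega$ without the terms indexed by $Z$. It is smooth near $\bar u$, and stationarity means that
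$$\nabla S_{\bar\omega}(\bar u)+\sum_{k\in Z}D_k^*\zeta_k=0\quad\text{for some }\zeta_k\in\mathbb R^2\text{ with }|\zeta_k|\le M.\tag{3}$$
We call $\bar u$ *strictly complementary* if one can take $|\zeta_k|<M$ for all $k\in Z$. The restriction $J|_V$ is $C^2$ near $\bar u$. The *corank* of $\bar u$ is the dimension of the kernel of its Hessian at $\bar u$.

The following theorem is proved in Appendix A.

**Theorem 3.1.** *Let (A0)–(A5) hold. A sequence generated by (1) converges to a stationary point in each of the following cases.*

*(a) $\phi$ is of class $C^W$ and this class is quasianalytic.*

*(b) Some point of $\Lambda$ is strictly complementary and has corank at most one.*

*(c) $A=I$, the images $f$ and $u^0$ depend only on the index $i$, and $\phi\in C^2([0,+\infty))$ with $\phi''<0$ on $[0,+\infty)$.*

*Moreover, suppose that the sequence does not converge and that $\bar u\in\Lambda$ is strictly complementary, of corank $r$. Then a neighborhood of $\bar u$ in $\Lambda$ is bi-Lipschitz equivalent to a subset of $\mathbb R^r$ with empty interior.*

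**Remark 1.** The potentials listed in [9] are $t/\sqrt{1+t^2}$, $t/(1+t)$, $\ln(1+t)$ and $(1+t)^\gamma-1$ with $0<\gamma<1$. They are analytic, so case (a) applies to them for every datum and every operator satisfying (A0).

**Remark 2.** Case (a) adapts the KL argument of [2, 3], which we apply to the weights instead of the images. Cases (b) and (c) assume no KL property. They are counterparts, for the nonsmooth scheme (1), of results for smooth dynamical systems by Aulbach [4], Hale and Raugel [10], and Smillie [20].

## 4. Limit sets of the algorithm

Our main result shows that, for general smooth potentials, nothing can be added to the conclusion that $\Lambda$ is a continuum. It is proved in Appendix B.

**Theorem 4.1.** *Let $W$ be a weight sequence with $\sum_mW_{m-1}/W_m<+\infty$, and let $\mathcal K\subset\mathbb R^d$, $d\ge1$, be a continuum. Take $N=12d+3$, $A=I$ and $\alpha=\lambda=1$. There exist*

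- *a potential $\phi$ of class $C^W$ satisfying (A1)–(A5), with $\phi''<0$ on $[0,+\infty)$,*
- *a datum $f\in X$ and a neighborhood $\mathcal U$ of $f$ in $X$,*
- *an affine map $\iota:\mathbb R^d\to X$ that multiplies all distances by the same positive factor,*

*such that, for every $u^0\in\mathcal U$, the limit set of (1) is exactly $\iota(\mathcal K)$. Every point of $\iota(\mathcal K)$ is a local minimizer of $J$, is strictly complementary, and has corank $d+1$.*

**Corollary 4.2.** *For a weight sequence $W$, the following are equivalent.*

1. *The class $C^W$ is quasianalytic.*
2. *Every sequence generated by (1) converges whenever (A0)–(A5) hold and $\phi$ is of class $C^W$.*
3. *The same is true in the special case $N=15$, $A=I$, $\alpha=\lambda=1$, $u^0=f$.*

*Proof.* Theorem 3.1(a) gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial. If 1 fails, Theorem 4.1 with $\mathcal K=[0,1]$ shows that 3 fails. ∎

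**Remark 3.** These results also show that Theorem 3.1 is sharp in several respects.

- For $W_m=m!\prod_{j=1}^m(\ln(j+e))^a$ with $a\ge0$, convergence holds throughout the class exactly when $a\le1$. It fails in every Gevrey class of order greater than one.
- When $\mathcal K$ is a segment and $d=1$, the corank is two. The bound in case (b) is therefore optimal.
- A subset of $\mathbb R^r$ with empty interior has topological dimension at most $r-1$. Taking for $\mathcal K$ a cube of dimension $d=r-1$ shows that this dimension is attained for every $r\ge2$.
- The potentials of Theorem 4.1 satisfy the condition on $\phi$ in case (c), so that case does not extend to general images.

**Remark 4.** The idea of the construction is as follows. We confine the iterates to images that are constant on each region of a fixed partition. Each of $d$ tiles carries one contrast that can vary at no cost in energy. The background carries one more, which serves as a clock and runs down to zero. Perturbations of $\phi$ that are flat at the final position of the clock steer the other $d$ contrasts, and the clock is slowed until the steering takes effect. Flat perturbations also drive the example in [1], and Poláčik and Rybakowski [17] produced divergence in semilinear heat equations by realizing prescribed dynamics. The partition and the steering mechanism are specific to the present problem.

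## 5. Conclusions

Among strongly log-convex Denjoy–Carleman classes, quasianalyticity is exactly the smoothness that guarantees convergence of the half-linear algorithm under (A0)–(A5). In the other classes every continuum in a Euclidean space occurs as a limit set, even in denoising and even among local minimizers. Without any such smoothness, convergence still holds in cases (b) and (c) of Theorem 3.1.

All the results concern exact solutions of the convex subproblems. The divergence in Theorem 4.1 is stable under perturbations of the initial image, but we do not claim stability under perturbations of $f$. We also leave open whether it can occur under further shape conditions on $\phi$, such as convexity of $\phi'$.

## Appendix A. Proof of Theorem 3.1

Put $\Delta_n=J(u^n)-J_\infty$. We say that $\bar u\in\Lambda$ satisfies **(L)** if there are closed intervals $I_k$, on each of which $\phi'$ is $L$-Lipschitz for some $L>0$, such that $t_k^n\in I_k$ whenever $n$ is large and $u^n$ is near $\bar u$. This is automatic in cases (a) and (c).

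**Lemma A.1.** *Let $\bar u\in\Lambda$ satisfy (L). Let $\varrho$ be continuous and concave on some $[0,\tau)$ and $C^1$ on $(0,\tau)$, with $\varrho(0)=0$ and $\varrho'>0$. Suppose that $\varrho'(\Delta_n)\delta_n\ge1$ whenever $n$ is large, $u^n$ is near $\bar u$ and $\Delta_n>0$. Then $u^n\to\bar u$.*

*Proof.* If some $\Delta_n$ vanishes, the weights are eventually constant by (2). Assume that none does.

Let $n$ be large and $u^n$ near $\bar u$. Then $u^{n+1}$ is also near $\bar u$. The integrands in (2) are monotone and $L$-Lipschitz, so $\Delta_n-\Delta_{n+1}\ge\delta_{n+1}^2/(2L)$. By concavity, $\varrho(\Delta_n)-\varrho(\Delta_{n+1})\ge\delta_{n+1}^2/(2L\delta_n)$, and therefore
$$2\delta_{n+1}\le\delta_n+2L\big(\varrho(\Delta_n)-\varrho(\Delta_{n+1})\big).\tag{4}$$
By compactness and Lemma 2.1(3), there is $\varepsilon>0$ such that (4) holds for all large $n$ with $\|\omega^{n+1}-\bar\omega\|<\varepsilon$. Choose a large $m$ with
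$$\|\omega^{m+1}-\bar\omega\|+\delta_m+2L\varrho(\Delta_m)<\varepsilon .$$
If (4) holds from $m$ to $n$, summation gives $\sum_{j=m+1}^{n+1}\delta_j\le\delta_m+2L\varrho(\Delta_m)$, so (4) also holds at $n+1$. Thus $\sum\delta_n<+\infty$, and Lemma 2.1(3) concludes. ∎

**Lemma A.2.** *Let $\bar u\in\Lambda$ satisfy (L), let $U$ be a sufficiently small open neighborhood of $\bar u$, and let $\pi:X\to\mathbb R^r$ be linear. Suppose that*
$$\|u^n-v\|\le C\big(|\pi(u^n-v)|+\delta_n\big)\tag{5}$$
*for all $v\in\Lambda\cap U$ and all large $n$ with $u^n\in U$. Then $\pi$ is bi-Lipschitz on $\Lambda\cap U$. If $\pi(\Lambda\cap U)$ has an interior point, or if $r\le1$, the sequence converges.*

*Proof.* The first claim follows by passing to the limit in (5).

Let $\pi\tilde v$ be an interior point of $\pi(\Lambda\cap U)$, with $\tilde v\in\Lambda\cap U$. If $n$ is large and $u^n$ is near $\tilde v$, there is $v\in\Lambda\cap U$ with $\pi v=\pi u^n$. Then $\|u^n-v\|\le C\delta_n$. Using $J(v)=J_\infty$, condition (L) and the minimality of $u^n$ for $J_{\omega^n}$, we obtain
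$$\Delta_n\le J_{\omega^{n+1}}(u^n)-J_{\omega^{n+1}}(v)+\tfrac L2\|t^n-t(v)\|^2\le\delta_n\|t^n-t(v)\|+\tfrac L2\|t^n-t(v)\|^2\le C'\delta_n^2 .$$
So Lemma A.1 applies at $\tilde v$, with $\varrho$ a multiple of the square root.

Finally, let $r\le1$ and suppose that $\Lambda$ is not a point. By the boundary bumping theorem [15, Chapter V], $\Lambda\cap U$ contains a continuum with more than one point. Since $\pi$ is injective on it, $r=1$ and its image is a nondegenerate interval. The sequence then converges, a contradiction. ∎

The next lemma is an instance of active set identification [11].

**Lemma A.3.** *Let $\bar u$ be strictly complementary, and let $\Pi$ be the orthogonal projection onto $V$. There is $c>0$ such that, for $u$ near $\bar u$ and $\omega$ near $\bar\omega$,*
$$J_\omega(u)-J_\omega(\Pi u)\ge c\|u-\Pi u\|,\qquad J(u)-J(\Pi u)\ge c\|u-\Pi u\|.$$

*Proof.* By (3) and the continuity of $\nabla S_\omega$,
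$$J_\omega(u)-J_\omega(\Pi u)\ge\sum_{k\in Z}(\omega_k-|\zeta_k|)|D_ku|-o(1)\|u-\Pi u\|$$
as $(u,\omega)\to(\bar u,\bar\omega)$. Since $\|u-\Pi u\|\le C\sum_{k\in Z}|D_ku|$, the first inequality follows. For $\omega=\phi'(t(u))$, concavity gives $J(u)-J(\Pi u)\ge J_\omega(u)-J_\omega(\Pi u)$. ∎

**Case (a).** We use two published results.

- If $C^W$ is quasianalytic, the restrictions of its functions to compact intervals are definable in an o-minimal expansion of the real field [18].
- A proper lower semicontinuous function $\Phi$ definable in such a structure has the KL property at each point $\bar z$ where its limiting subdifferential is nonempty [2, 7]. That is, there is $\varrho$ as in Lemma A.1 with $\varrho'(\Phi(z)-\Phi(\bar z))\operatorname{dist}(0,\partial\Phi(z))\ge1$ for all $z$ near $\bar z$ such that $0<\Phi(z)-\Phi(\bar z)<\tau$.

Let $\bar t$ exceed all the $t_k^n$ by at least one. On the closed convex set $\Gamma=\{(u,t):|D_ku|\le t_k\le\bar t\text{ for all }k\}$ define
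$$\Phi(u,t)=\sum_k\phi(t_k)+\frac\lambda2\|Au-f\|^2,$$
and put $\Phi=+\infty$ elsewhere. Then $\Phi$ is definable and $\Phi(u^n,t^n)=J(u^n)$. The pair $(u^n,t^n)$ minimizes $\langle\omega^n,t\rangle+\frac\lambda2\|Au-f\|^2$ on $\Gamma$, so
$$(0,\omega^{n+1}-\omega^n)\in\partial\Phi(u^n,t^n).$$
For $\bar u\in\Lambda$ we get $0\in\partial\Phi(\bar u,t(\bar u))$ in the limit. The KL property at this point gives the hypothesis of Lemma A.1.

**Case (b) and the last assertion.** Let $\bar u\in\Lambda$ be strictly complementary, of corank $r$. If $n$ is large and $u^n$ is near $\bar u$, then $\omega^n$ is near $\bar\omega$, and Lemma A.3 gives $u^n\in V$. Hence (L) holds, with $I_k=\{0\}$ for $k\in Z$. Since $u^n$ is a critical point of $J_{\omega^n}|_V$, we also have $\|\nabla(J|_V)(u^n)\|\le C\delta_n$. The points of $\Lambda$ near $\bar u$ therefore lie in $V$ and are critical for $J|_V$.

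Let $\pi$ be the orthogonal projection onto the kernel of the Hessian, identified with $\mathbb R^r$. The $C^1$ map $v\mapsto(\pi v,\nabla(J|_V)(v))$ on $V$ has injective derivative at $\bar u$, so it is bi-Lipschitz near $\bar u$. This gives (5), and Lemma A.2 yields both assertions.

**Case (c).** If the weights depend only on $i$, averaging over $j$ does not increase $J_\omega$. By uniqueness of the minimizer, all iterates depend only on $i$, and we regard them as vectors in $\mathbb R^N$. For $i<N$ put
$$d_i(u)=\frac{u_{i+1}-u_i}\alpha,\qquad\zeta_i(u)=\alpha\lambda\sum_{j\le i}(u_j-f_j).$$
Optimality gives $|\zeta_i(u^n)|\le\omega_i^n$, with $\zeta_i(u^n)=\omega_i^n\operatorname{sgn}d_i(u^n)$ if $d_i(u^n)\ne0$. Each $v\in\Lambda$ satisfies the same conditions with the weights $\phi'(|d_i(v)|)$.

Call $i$ *critical* for $v\in\Lambda$ if $d_i(v)=0$ and $|\zeta_i(v)|=M$. Choose $\bar u\in\Lambda$ with the fewest critical indices. Being noncritical is an open condition, so all $v\in\Lambda$ near $\bar u$ have the same critical indices. We claim that, for such $v$ and for large $n$ with $u^n$ near $\bar u$,
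$$|d_i(u^n)-d_i(v)|\le C\big(|\zeta_i(u^n)-\zeta_i(v)|+\delta_n\big).\tag{6}$$

If $d_i(\bar u)=0$ and $|\zeta_i(\bar u)|<M$, the optimality conditions force $d_i(u^n)=d_i(v)=0$. The left side of (6) also vanishes if $i$ is critical and $d_i(u^n)=0$. In the remaining cases, $d_i(u^n)$ and $d_i(v)$ do not have opposite signs, $|\zeta_i(u^n)|=\omega_i^n$ and $|\zeta_i(v)|=\phi'(|d_i(v)|)$. Hence
$$\big|\phi'(|d_i(u^n)|)-\phi'(|d_i(v)|)\big|\le|\zeta_i(u^n)-\zeta_i(v)|+\delta_n .$$
This proves (6), since $\phi''$ is bounded away from zero on $[0,\bar t\,]$.

As $\zeta_i$ depends only on the first $i$ coordinates, induction on $i$ turns (6) into (5) with $\pi u=u_1$. Lemma A.2 applies with $r=1$. ∎

## Appendix B. Proof of Theorem 4.1

After a dilation, we may assume that $\mathcal K\subset(-1,1)^d$.

### B.1. Auxiliary functions

Put $\|g\|_W=\sup_m\|g^{(m)}\|_\infty/W_m$. Given a compact subset of $\mathbb R$ and an open neighborhood of it, there is a *cutoff* $\chi$ with $0\le\chi\le1$ and $\|\chi\|_W<+\infty$ that equals one on the set and is supported in the neighborhood.

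Indeed, following [12, §1.3], let $\ell_m=\min(\tau,2W_{m-1}/W_m)$, so that $\sum\ell_m\to0$ as $\tau\to0$. Convolve the indicator of a small neighborhood of the set with the uniform probability densities on all the intervals $[-\ell_m/2,\ell_m/2]$. The result satisfies $\|\chi^{(m)}\|_\infty\le\prod_{j\le m}(2/\ell_j)\le CW_m$.

Normalized primitives of cutoffs provide monotone transitions from $0$ to $1$ in $C^W$. We fix a cutoff $\vartheta$ equal to one on $[-2,2]$. We also fix bounded functions $h,g\in C^W(\mathbb R)$ with positive derivatives such that
$$h(t)=t\ \text{ on }[-1,1],\qquad h'\le1,\qquad|h|\le\tfrac32,\qquad g(t)=t-\tfrac{t^3}{60}\ \text{ on }[-4,4].$$
To obtain them, patch the prescribed derivatives with a small multiple of $e^{-t^2}$ and integrate.

### B.2. A partition of the grid

For $l=1,\dots,d$, place the following tile with its upper left corner at the pixel $(12l-9,\,N-12l)$. The index $i$ increases downwards and $j$ to the right.

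```
+ + - - - - - - - -
+ + - - - - - - -
+ + P P P P - -
+ + P P P - -
+ + Q Q - -
+ + Q - -
+ + - -
+ + -
+ +
+
```

Its four regions are called $B_l^+$, $B_l^-$, $P_l$ and $Q_l$. Its diagonal side lies on the line $i+j=N$. Let $Q_0=\{i+j>N\}$, and let $P_0$ consist of all remaining pixels. The letter $B$ denotes any of the regions $B_l^\pm$.

The *stencil* of $(i,j)$ is the part of $\{(i,j),(i+1,j),(i,j+1)\}$ inside the grid. It is *pure* if it lies in one region, and *mixed* otherwise. Two regions are *adjacent*, written $R\sim R'$, if some stencil meets both. The pattern has three properties.

- **(G1)** Each stencil meets at most two regions.
- **(G2)** The adjacent pairs are $P_l\sim Q_l$ for $l\ge0$; $P_0,Q_0\sim B$ for every $B$; and $P_l,Q_l\sim B_l^\pm$ and $B_l^+\sim B_l^-$ for $l\ge1$.
- **(G3)** An image that is constant on each pure stencil is constant on each region.

The first two are read from the pattern. For (G3), $B_l^+$ is covered by a chain of overlapping pure stencils along its first column, and $B_l^-$ by a chain along its upper and diagonal sides. Three overlapping stencils cover $P_l$, and $Q_l$ is a stencil. All stencils of pixels in $Q_0$ are pure. In $P_0$, pure stencils connect the first column. They join every other pixel to its left neighbor or, in a row just above a tile, to its upper neighbor.

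From now on, $V$ is the space of images that are constant on each region. We write $v_R$ for the value of $v\in V$ on $R$, and $|R|$ for the number of pixels of $R$. By (G1), if the stencil of $k$ meets two regions $R$ and $R'$, then $|D_kv|=c\,|v_R-v_{R'}|$ on $V$. The factor $c\in\{1,\sqrt2\}$ is the *type* of the stencil.

### B.3. Prescribing the interactions between regions

The next lemma shows that a single potential can produce independent interactions between all adjacent pairs.

**Lemma B.1.** *For $R\sim R'$, let $H_{RR'}\in C^W(\mathbb R)$ be bounded, with positive derivative and $H_{R'R}(t)=-H_{RR'}(-t)$. Define $T:V\to V$ by*
$$|R|\,(Tv)_R=\sum_{R'\sim R}H_{RR'}(v_R-v_{R'}).\tag{7}$$
*There exist a potential $\phi$ of class $C^W$ satisfying (A1)–(A5) and $\phi''<0$, images $u^*,f\in V$, and an open set $O\subset V$ containing $f-u^*$ and $\overline{T(V)}$, with the following properties.*

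1. *$(f-u^*)_{P_0}\ge1/|P_0|$ and $(f-u^*)_{Q_0}\le-1/|Q_0|$.*
2. *For $v\in O$, one step of (1) maps $u^*+v$ to $u^*+Tv$, and $\partial J(u^*+v)/\partial v_R=|R|(v-Tv)_R$.*
3. *One step of (1) maps a neighborhood of $f$ in $X$ continuously into $V$.*
4. *If $Tv=v$, then $u^*+v$ is a strictly complementary stationary point, and the subspace attached to it in Section 3 is $V$.*

*Proof.* Number the regions with $Q_0$ first and $P_0$ last. Let $u^*$ equal $\tau2^m$ on the $m$-th region, where $\tau$ will be large. Orient each adjacent pair $e=(R,R')$ so that $\tau_e=u^*_R-u^*_{R'}>0$. The numbers $c\tau_e$, for $c\in\{1,\sqrt2\}$, are pairwise distinct, and their order does not depend on $\tau$.

Let $n_{e,c}$ be the number of stencils of type $c$ meeting both regions of $e$, and put $n_e=\sum_cc\,n_{e,c}\ge1$. Let $\bar H$ bound all the $|H_e|$. Choose numbers $z_{e,c}\ge\bar H+1$ that decrease as $c\tau_e$ increases, with gaps larger than $2\bar H$. Put $z_e=\sum_cc\,n_{e,c}z_{e,c}\ge1$, and define $f$ by
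$$|R|\,(f-u^*)_R=\sum_{e=(R,R')}z_e-\sum_{e=(R',R)}z_e .$$
Then property 1 holds, and $f-u^*$ does not depend on $\tau$. Choose $\ell$ so that $O=\{v\in V:\|v\|_\infty<\ell\}$ contains $f-u^*$ and $\overline{T(V)}$. Then choose $\tau$ so that the intervals $c\,[\tau_e-2\ell,\tau_e+2\ell]$ are disjoint and lie in $(2,+\infty)$.

On these intervals prescribe
$$\phi'(t)=z_{e,c}-n_e^{-1}H_e(t/c-\tau_e).$$
Prescribe also $\phi'(t)=M-t$ for $t\le1$, with $M$ large, and $\phi'(t)=1/(1+t)$ for large $t$. In each gap, both neighboring expressions are defined and have negative derivative, and the left one is larger than the right one. Join them by a convex combination whose coefficient is a monotone transition. The result is positive, of class $C^W$, and has negative derivative. Its primitive $\phi$ with $\phi(0)=0$ is the required potential.

Let $v\in O$ and $\omega=\phi'(t(u^*+v))$. For $u\in u^*+O$ we have
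$$J_\omega(u)=\sum_{e=(R,R')}\big(z_e-H_e(v_R-v_{R'})\big)(u_R-u_{R'})+\frac12\sum_R|R|(u_R-f_R)^2 .$$
The derivative with respect to $u_R$ is $|R|(u-u^*-Tv)_R$. At $u=u^*+v$, this gives the formula in property 2. At $u=u^*+Tv$, the derivative vanishes.

Let $S_\omega$ be $J_\omega$ without the terms of the pure stencils. We have shown that $\nabla S_\omega(u^*+Tv)$ is orthogonal to $V$. By (G3), it equals $-\sum_{k\text{ pure}}D_k^*\zeta_k$, where the $\zeta_k$ can be chosen to depend linearly on this gradient. They are then bounded independently of $M$ and of $v\in O$. Take $M$ larger than this bound. The pure stencils have weight $M$, so $u^*+Tv$ minimizes $J_\omega$ on all of $X$. This proves properties 2 and 4.

If the initial image is near $f$ in $X$, its weights are near those of $f$. The critical point of $J_\omega$ in $u^*+O$ and the vectors $\zeta_k$ depend continuously on the weights. The strict inequalities $|\zeta_k|<\omega_k$ therefore persist, which proves property 3. ∎

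### B.4. Choice of the interactions

Put $p_l=|P_l|$, $q_l=|Q_l|$ and $\mu_l=(1/p_l+1/q_l)^{-1}$. Thus $p_l=7$ and $q_l=3$ for $l\ge1$. Introduce coordinates on $V$ by
$$v_{P_l}=y_l+\frac{x_l}{p_l},\qquad v_{Q_l}=y_l-\frac{x_l}{q_l}\qquad(0\le l\le d).$$
The clock is $s=x_0$, the steered variable is $x=(x_1,\dots,x_d)$, and $\eta$ collects all the $y_l$ and all the $v_B$. For $B\sim P_l$, write $w_{lB}=y_l-v_B$. When $l\ge1$ and $B=B_l^\sigma$, with $\sigma=\pm1$, we abbreviate this to $w_{l\sigma}$.

Below, $|\cdot|$ is the maximum norm and a superscript $+$ on a coordinate denotes its value at $Tv$. The constants $C,C_0,C_1,C_2$ depend only on $d$, $g$, $h$ and $\vartheta$. We fix $\gamma\in(0,1)$ small in terms of these data, and define
$$G_{lB_l^\sigma}(t)=\gamma g(t-\sigma)\quad(l\ge1),\qquad G_{0B}(t)=3\gamma h(t/3),\qquad F_l=h-\vartheta\sum_{B\sim P_l}G_{lB}.$$
The interactions are
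$$H_{P_lB}(t)=G_{lB}(p_lt),\quad H_{Q_lB}(t)=-G_{lB}(-q_lt),\quad H_{P_lQ_l}(t)=F_l(\mu_lt),\quad H_{B_l^+B_l^-}=\gamma h,$$
except that for $l=0$ we add to the first three, respectively,
$$p_0a_B(p_0t),\qquad q_0a_B(-q_0t),\qquad-\beta(\mu_0t).$$

The *controls* $a_B$ and $\beta\ge0$ are chosen in B.5. They will be supported in $[0,3]$ and have norm $\|\cdot\|_W\le\gamma'$. Without the controls, all interactions have positive derivative when $\gamma$ is small. We fix $\gamma'\le\gamma$ so small that this remains true with the controls, and that $\beta(s)\le s/200$ for $s\ge0$. Lemma B.1 will then apply.

Let $\rho=1/(200N^2)$, and suppose that $|x|,|s|\le2$ and $|\eta|\le2\rho$. Apart from the controls, (7) gives
$$x_l^+=F_l(x_l)+\sum_{B\sim P_l}\frac{q_lG_{lB}(x_l+p_lw_{lB})+p_lG_{lB}(x_l-q_lw_{lB})}{p_l+q_l}.$$
In this range $G_{lB}$ is cubic for $l\ge1$ and linear for $l=0$, and the terms of first order in $w_{lB}$ cancel. With $\kappa=21\gamma/20$, and including the controls, we obtain the exact equations
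$$x_l^+=h(x_l)+\kappa\sum_{\sigma=\pm1}w_{l\sigma}^2\Big(\sigma-x_l-\frac43w_{l\sigma}\Big)\qquad(l\ge1),\tag{8}$$
$$s^+=h(s)-\beta(s)+\mu_0\sum_B\big(a_B(s+p_0w_{0B})-a_B(s-q_0w_{0B})\big).\tag{9}$$

For the other coordinates, let $\Gamma_{lB}=G_{lB}(x_l+p_lw_{lB})-G_{lB}(x_l-q_lw_{lB})$, to which we add $p_0a_B(s+p_0w_{0B})+q_0a_B(s-q_0w_{0B})$ when $l=0$. If $B'$ denotes the other region $B_l^\pm$ in the tile of $B$, then
$$(p_l+q_l)\,y_l^+=\sum_{B\sim P_l}\Gamma_{lB},\qquad|B|\,v_B^+=H_{BB'}(v_B-v_{B'})-\sum_{l:\,P_l\sim B}\Gamma_{lB}.\tag{10}$$
These equations have the form
$$\eta^+=\gamma E(x,\eta)+\mathcal A,\qquad E(x,0)=0.\tag{11}$$
Here $E$ is smooth and independent of $s$, of $\gamma$ and of the controls, and $\mathcal A$ is a fixed linear function of the values of the $a_B$ that appear in (9). For small $\gamma$, the map $\gamma E$ is $\frac16$-Lipschitz in $\eta$.

We shall work in the open set
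$$\Omega=\{\,|x|<2,\ \ 0<s<2,\ \ |\eta|<\rho s\,\}.$$
On $\Omega$, the arguments of $a_B$ in (9) lie in $[0.99s,1.01s]$.

For arbitrary $v\in V$, the boundedness of $g$ and $h$ gives
$$|\eta^+|\le C\gamma,\qquad|x_l^+-h(x_l)|\le C\gamma\quad(0\le l\le d).\tag{12}$$
By property 1 of Lemma B.1, the point $f-u^*$ has $s\ge1$. Hence $T(f-u^*)\in\Omega$ for small $\gamma$. By property 3, there is a neighborhood $\mathcal U$ of $f$ such that $u^1-u^*\in\Omega$ for every $u^0\in\mathcal U$.

### B.5. Choice of the controls

Let $\xi\in\mathcal K$ and let $\varepsilon>0$ be small. We first find constants $\hat a_B$ and a vector $\hat\eta$ that is fixed by (11) when $x=\xi$ and $a_B\equiv\hat a_B$, and for which
$$\hat w_{l\sigma}=\varepsilon\sqrt{1+\sigma\xi_l}.$$
The reason for this choice is the identity
$$\sum_{\sigma=\pm1}\hat w_{l\sigma}^2(\sigma-x_l)=2\varepsilon^2(\xi_l-x_l).\tag{13}$$

For $l\ge1$, the first equation in (10) defines $\hat y_l$, and we put $\hat v_{B_l^\sigma}=\hat y_l-\hat w_{l\sigma}$. Define $\hat y_0$ by
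$$\sum_{l=0}^d(p_l+q_l)\hat y_l+\sum_B|B|\hat v_B=0.$$
The equation for $v_B$ contains the term $-(p_0+q_0)\hat a_B$ and no other control, so it determines $\hat a_B$. The equation for $y_0$ then holds automatically, because $\sum_R|R|(Tv)_R=0$ by antisymmetry. We have $|\hat\eta|,|\hat a_B|\le C\varepsilon$.

Since $\mathcal K$ is compact and connected, for each $m$ there is a finite chain in $\mathcal K$, with any prescribed first point, that has steps at most $1/m$ and is $1/m$-dense. Concatenating these chains gives *targets* $\xi^\nu\in\mathcal K$, $\nu\ge1$, with $|\xi^{\nu+1}-\xi^\nu|\to0$ and with limit set $\mathcal K$.

For $\nu\ge1$, let $I_\nu=2^{-\nu}[1.3,1.7]$ and choose two cutoffs:

- $\chi_\nu$ equals one on $2^{-\nu}[1.2,1.8]$ and is supported in $2^{-\nu}(1.1,1.9)$;
- $\theta_\nu$ equals one on $2^{-\nu}([1,1.3]\cup[1.7,2])$ and is supported in $2^{-\nu}((0.9,1.4)\cup(1.6,2.1))$.

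Let $\theta_0$ be a cutoff equal to one on $[1,2]$ and supported in $(0.9,2.1)$. Define
$$a_B=\sum_{\nu\ge1}\hat a_B^\nu\chi_\nu,\qquad\beta=\sum_{\nu\ge0}b_\nu\theta_\nu+\sum_{\nu\ge1}b'_\nu\chi_\nu,$$
where $\hat a^\nu_B$ and $\hat\eta^\nu$ are associated with $(\xi^\nu,\varepsilon_\nu)$ as above.

At a point of $\Omega$ with $s\in2^{-\nu}(1,2]$, only $\chi_\nu$ contributes to the values of $a_B$, and nothing contributes if $\nu=0$. There is thus $C_0\ge1$ such that $C_0\varepsilon_\nu$ bounds $|\hat a^\nu_B|$, $|\hat\eta^\nu|$, $|\mathcal A|$ and the modulus of the last term of (9). If $s\in I_\nu$, these values of $a_B$ are exactly $\hat a_B^\nu$, and the last term of (9) vanishes.

We choose the positive numbers $b_\nu$, then $\varepsilon_\nu$, then $b'_\nu$, so small that the series converge absolutely in $\|\cdot\|_W$ to functions of norm at most $\gamma'$, and that
$$C_0\varepsilon_\nu\le2^{-\nu}\min\Big(b_\nu,\frac\rho6\Big),\qquad\frac{2^{-\nu}}{10\,b'_\nu}\ge\frac{\nu}{\kappa\varepsilon_\nu^2}\qquad(\nu\ge1).\tag{14}$$
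This fixes $T$, and with it $\phi$, $u^*$ and $f$.

### B.6. The limit set

**The clock.** Consider a point of $\Omega$ with $s\in2^{-\nu}(1,2]$. If $s$ lies in none of the intervals $I_\nu$, then $\beta(s)\ge b_\nu$, so (14) bounds both $|\mathcal A|$ and the modulus of the last term of (9) by $\beta(s)/2$. In all cases, therefore,
$$h(s)-\tfrac32\beta(s)\le s^+\le s-\tfrac12\beta(s).\tag{15}$$
In particular $s^+\ge0.99s$ if $s\le1$, and $s^+>s/3$ always. By (11) and (14),
$$|\eta^+|\le\tfrac16\rho s+\tfrac16\rho2^{-\nu}<\rho s^+ .$$
Together with (12), this shows that $T(\Omega)\subset\Omega$.

Fix $u^0\in\mathcal U$, and let $(x^n,s^n,\eta^n)\in\Omega$ be the coordinates of $u^n-u^*$ for $n\ge1$. Since $\beta$ is continuous and positive on $(0,2]$, (15) shows that $s^n$ decreases to zero. Hence $\eta^n\to0$.

For large $\nu$, the times at which $s^n\in I_\nu$ form an interval $n_\nu\le n<n'_\nu$. The clock visits $2^{-\nu}[1.5,1.6]$, and on $2^{-\nu}[1.4,1.6]$ its steps are exactly $b'_\nu$. By (14),
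$$n'_\nu-n_\nu\ge\nu/(\kappa\varepsilon_\nu^2).\tag{16}$$

**While the clock is in $I_\nu$.** Write $\varepsilon=\varepsilon_\nu$, $\xi=\xi^\nu$, and
$$D=|x-\xi|\le3,\qquad e=|\eta-\hat\eta^\nu|\le1,\qquad z=\varepsilon e+e^2 .$$
Here $\eta^+-\hat\eta^\nu=\gamma\big(E(x,\eta)-E(\xi,\hat\eta^\nu)\big)$. Since $E$ is smooth and $E(\cdot,0)=0$, we get $e^+\le C\gamma(e+\varepsilon D)$, and hence
$$z^+\le C_2\gamma(z+\varepsilon^2D).$$
Next, $h(x_l)-\xi_l=h(x_l)-h(\xi_l)$ is a multiple of $x_l-\xi_l$ by a factor in $[0,1]$. Also $|w_{l\sigma}-\hat w_{l\sigma}|\le2e$ and $\kappa\varepsilon^2\le1/4$. Thus (8) and (13) give
$$D^+\le(1-2\kappa\varepsilon^2)D+C_1\kappa(z+\varepsilon^3).$$
We require of $\gamma$ that $C_2\gamma\le1/4$ and $2C_1C_2\gamma\le1$. Then $Y=D+2C_1\kappa z$ satisfies
$$Y^+\le(1-\kappa\varepsilon^2)D+\tfrac32C_1\kappa z+C_1\kappa\varepsilon^3\le(1-\kappa\varepsilon^2)Y+C_1\kappa\varepsilon^3 .$$
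The value of $z$ at time $n_\nu$ tends to zero as $\nu\to\infty$. Iterating, we find
$$|x^n-\xi^\nu|\le(1-\kappa\varepsilon_\nu^2)^{n-n_\nu}\,|x^{n_\nu}-\xi^\nu|+o(1),\tag{17}$$
uniformly for $n_\nu\le n\le n'_\nu$. By (16), it follows that $|x^{n'_\nu}-\xi^\nu|\to0$.

**Between $I_\nu$ and $I_{\nu+1}$.** For $n'_\nu\le n<n_{\nu+1}$ we have $|\mathcal A|\le\beta(s^n)/2\le s^n-s^{n+1}$. Hence $|\eta^{n+1}|\le\frac16|\eta^n|+s^n-s^{n+1}$, and
$$\sum_{n=n'_\nu}^{n_{\nu+1}}|\eta^n|\le\frac65\big(|\eta^{n'_\nu}|+s^{n'_\nu}\big)\longrightarrow0 .$$
By (8), $|x^{n+1}-\xi^\nu|\le|x^n-\xi^\nu|+C|\eta^n|$. So $|x^n-\xi^\nu|\to0$ uniformly for $n'_\nu\le n\le n_{\nu+1}$.

In particular $|x^{n_{\nu+1}}-\xi^{\nu+1}|\to0$. Returning to (17), we conclude that
$$\max_{n_\nu\le n\le n_{\nu+1}}|x^n-\xi^\nu|\longrightarrow0 .$$
Thus $\{x^n\}$ has the same limit set as the targets, namely $\mathcal K$. Therefore $\Lambda=\iota(\mathcal K)$, where
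$$\iota(x)=u^*+\sum_{l=1}^dx_l\Big(\frac17\mathbf 1_{P_l}-\frac13\mathbf 1_{Q_l}\Big).$$
The $d$ images in this sum are orthogonal and have the same norm, so $\iota$ multiplies all Euclidean distances by the same factor.

### B.7. Nature of the limit points

Let $\bar v=(\xi,0,0)$ with $\xi\in\mathcal K$. The controls are smooth and vanish on $(-\infty,0]$, so they are flat at zero. By (8), (9) and (11), $T\bar v=\bar v$. Lemma B.1 then shows that $\iota(\xi)$ is strictly complementary.

The derivative $T'(\bar v)$ is block diagonal. It is the identity in $(x,s)$ and has norm at most $1/6$ in $\eta$. By property 2 of Lemma B.1, the Hessian of $J|_V$ at $\iota(\xi)$, for the inner product of $X$, is $I-T'(\bar v)$. It is therefore positive semidefinite with kernel $\{\eta=0\}$, and the corank is $d+1$.

It remains to prove local minimality. By Lemma A.3, it suffices to work in $V$. Let $T_0$ be the map (7) without the controls, and let $J_0$ have gradient $v-T_0v$ and vanish at $\bar v$. Near $\bar v$, all points with $\eta=0$ are fixed by $T_0$, and $T_0'(\bar v)=T'(\bar v)$. Hence $J_0\ge c|\eta|^2$ near $\bar v$, for some $c>0$. Integrating the gradient formula gives
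$$J(u^*+v)-J(\iota(\xi))=J_0(v)+\frac1{\mu_0}\int_0^s\beta-\sum_B\int_{s-q_0w_{0B}}^{s+p_0w_{0B}}a_B .$$
The middle term is nonnegative. We bound the last sum in two cases.

If $|\eta|\ge\rho s$, the intervals of integration have length at most $C|\eta|$ and lie in $(-\infty,C|\eta|]$. By flatness the sum is $o(|\eta|^2)$, so $J_0$ absorbs it.

If $|\eta|<\rho s$, let $s\in2^{-\nu}(1,2]$. The sum vanishes when $s\le1.05\cdot2^{-\nu}$. Otherwise its modulus is at most $C|\eta|\varepsilon_\nu$, while $\int_0^s\beta\ge2^{-\nu}b_\nu/20\ge\varepsilon_\nu/20$ by (14). So the middle term absorbs it when $|\eta|$ is small.

Hence $J(u^*+v)\ge J(\iota(\xi))$ for all $v\in V$ near $\bar v$. ∎
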